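# Sample Average Approximation of Risk Functionals: An Elementary Proof of the Non-Asymptotic Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Krätschmer and Laeven proved an explicit exponential bound for the error of the Sample Average Approximation (SAA) of a stochastic program with a law-invariant convex risk measure and a bounded goal function. We give a short proof of their theorem, with smaller constants. Their condition on the risk measure directly yields Hölder continuity in the stop-loss distance, and this distance is controlled by a union bound over random signs. No peeling is needed, and neither McDiarmid's inequality nor a maximal inequality for empirical processes is invoked. The same two estimates settle measurability, without semicontinuity of the goal function.

**Keywords:** Sample average approximation, Convex risk measures, Stop-loss distance, Chaining

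## 1. Introduction

A risk-averse agent who suffers the loss $G(\theta,Z)$ after taking a decision $\theta\in\Theta$ faces the problem

$$\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big)=\inf_{\theta\in\Theta}\mathcal R_\rho(F_\theta).\tag{1.1}$$

Here $Z$ is a random vector in $\mathbb R^d$, $F_\theta$ is the distribution function of $G(\theta,Z)$, and $\mathcal R_\rho$ is the functional on distribution functions induced by a law-invariant convex risk measure $\rho$. Given independent copies $Z_1,Z_2,\dots$ of $Z$, the SAA substitutes for $F_\theta$ the empirical distribution function $\hat F_{n,\theta}$ of $G(\theta,Z_1),\dots,G(\theta,Z_n)$. Its accuracy is described by

$$V_n:=\inf_{\theta\in\Theta}\mathcal R_\rho(\hat F_{n,\theta})-\inf_{\theta\in\Theta}\mathcal R_\rho(F_\theta),\qquad T_n:=\sup_{\theta\in\Theta}\big|\mathcal R_\rho(\hat F_{n,\theta})-\mathcal R_\rho(F_\theta)\big|,\tag{1.2}$$

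which satisfy $|V_n|\le T_n$. The principal result of Jin, Krätschmer and Laeven [5, Theorem 3.4] bounds the tails of both quantities.

**Main Theorem (Informal)** *Suppose that $|G|\le B$, that the functions $G(\theta,\cdot)$ have a finite uniform entropy integral, and that $\rho$ gives events of probability $u$ a weight of order at most $u^{1/q}$. Then, with explicit constants $C_1,C_2>0$,*

$$\mathbb P(|V_n|\ge\varepsilon)\le\mathbb P(T_n\ge\varepsilon)\le\exp\big(-C_1n\varepsilon^{2q}/B^{2q}\big)\qquad\text{for }\varepsilon>C_2\,n^{-1/(2q)}.$$

This paper shortens each of the three parts of the proof in [5].

- **The risk measure.** In [5], the sample space is peeled into dyadic layers, and the Kusuoka integral is split and estimated on each layer. We observe that this integral is exactly the one appearing in the hypothesis on $\rho$, evaluated at a stop-loss distance. One application of the hypothesis therefore suffices (Lemma 5.1).
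- **The empirical process.** In [5], a comparison of entropy integrals is combined with a quoted maximal inequality and McDiarmid's inequality. We estimate the tail directly, using Hoeffding's inequality for signs and Chebyshev's inequality (Lemma 5.2).
- **Measurability.** In [5], measurability of $T_n$ rests on lower semicontinuity, a Fatou property, Levin's theorem on normal integrands and measurable projection. We obtain $T_n$ as an almost sure limit of countable suprema.

### 1.1. Related literature

The closest work is [5], which contains the only earlier proof of the theorem that we know. From it we retain the Kusuoka representation, the stop-loss test functions and the estimate (5.2) below, which corresponds to [5, (7.4)]. The reduction to the Average Value at Risk had been used by Bartl and Tangpi [1], who obtained the rate $n^{-1/(2q)}$ for linear goal functions with unspecified constants. Krätschmer [7] gave explicit bounds under entropy conditions for semideviations and divergence risk measures.

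Deducing concentration from continuity of the risk functional is an established strategy. Prashanth and Bhat [11] use the Wasserstein distance, and Leqi et al. [9] use uniform estimates of distribution functions. Kania [6, Theorem B] found the exact Wasserstein modulus of continuity of a coherent law-invariant risk measure on a bounded interval. Lemma 5.1 is a bound of the same kind for convex risk measures and for the smaller stop-loss distance, a classical metric (see [12]) whose test functions have just one parameter.

The techniques behind Lemma 5.2 are also classical: the second sample of Vapnik and Chervonenkis [14] and the chaining of Kolmogorov and Dudley [2], combined as in Pollard [10]. We carry out this argument in full.

### 1.2. Outline

Section 2 lists the assumptions and the quoted results. Section 3 states the theorem and compares it with [5], and Section 4 discusses its scope. The whole proof is in Section 5. Appendix A comments on the measurability assumption and is not used in the proof.

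## 2. Set up

The sample is defined on a complete atomless probability space $(\Omega,\mathcal F,\mathbb P)$ with outer probability $\mathbb P^*$. We write $P^k$ for the completed law of $(Z_1,\dots,Z_k)$.

Only bounded losses occur, so it suffices to consider $\rho:L^\infty(\Omega,\mathcal F,\mathbb P)\to\mathbb R$. Throughout, $\rho$ is convex, nondecreasing and law-invariant, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$. It also has the Lebesgue property, that is, it is continuous along uniformly bounded, almost surely convergent sequences.

We quote three standard facts. First, for bounded $X$ and $\alpha\in[0,1)$, the Average Value at Risk $AV@R_\alpha(X)$, which is the mean of the quantile function of $X$ over $(\alpha,1)$, satisfies (see [13])

$$AV@R_\alpha(X)=\inf_{x\in\mathbb R}\Big(x+\frac{\mathbb E[(X-x)^+]}{1-\alpha}\Big).\tag{2.1}$$

Second, $\rho$ has the Kusuoka representation ([8]; in this form [3, Theorem 4.62])

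$$\rho(X)=\sup_\mu\Big(\int AV@R_\alpha(X)\,\mu(d\alpha)-\beta_\rho(\mu)\Big),\qquad\beta_\rho(\mu):=\sup_{Y\in L^\infty,\ \rho(Y)\le0}\int AV@R_\alpha(Y)\,\mu(d\alpha),\tag{2.2}$$

where $\mu$ ranges over the Borel probability measures on $[0,1)$. Third, if $c\in\mathbb R^n$ has Euclidean norm at most $r$, then Hoeffding's inequality [4] gives

$$2^{-n}\,\#\Big\{\sigma\in\{-1,1\}^n:\Big|\sum_{j=1}^n\sigma_jc_j\Big|>ra\Big\}\le2e^{-a^2/2}\qquad(a\ge0).\tag{2.3}$$

Our assumptions carry the same labels as in [5].

**(A 1)** Each function $G(\theta,\cdot)$ is Borel measurable.

**(A 2)** $|G|\le B$ for a constant $B>0$.

**(A 3)** There is an at most countable set $\bar\Theta\subseteq\Theta$ such that, for every $k$ and all $(z_1,\dots,z_k)$ outside a $P^k$-null set,

$$\inf_{\vartheta\in\bar\Theta}\max_{j\le k}|G(\theta,z_j)-G(\vartheta,z_j)|=0\qquad\text{for all }\theta\in\Theta.$$

**(A 5)** For some $q\in[1,\infty)$ and all $b>0$,

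$$N_{q,b}:=\sup_{u\in(0,1]}\ \sup_{\beta_\rho(\mu)\le b}\ u^{-1/q}\int\frac{u\wedge(1-\alpha)}{1-\alpha}\,\mu(d\alpha)<\infty.$$

In [5], (A 3) also requires approximation in $L^1$, which we do not need. Note that $\inf_\mu\beta_\rho(\mu)=-\rho(0)=0$, so the choice $u=1$ shows $N_{q,b}\ge1$.

Finally, let $\mathbb F^\Theta:=\{G(\theta,\cdot):\theta\in\Theta\}$, and let $N(\eta,\mathbb F^\Theta,L^2(\mathbb Q))$ be the least size of a subset of $\mathbb F^\Theta$ that comes within $L^2(\mathbb Q)$-distance at most $\eta$ of every member of $\mathbb F^\Theta$. With $\mathbb Q$ ranging over the finitely supported probability measures on $\mathbb R^d$, put

$$J:=\int_0^{1/8}\sup_{\mathbb Q}\sqrt{\log\big(2N(\eta B,\mathbb F^\Theta,L^2(\mathbb Q))\big)}\,d\eta.$$

This is the quantity $J(\mathbb F^\Theta,B,1/8)$ of [5].

## 3. Deviation probabilities

**Theorem 3.1** *Assume (A 1), (A 2), (A 3) and (A 5), and let $n\in\mathbb N$. Then $V_n$ is a random variable. If $J<\infty$, then so is $T_n$, and for all $t>0$ and $N\ge N_{q,2B}$,*

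$$\mathbb P(|V_n|\ge\varepsilon)\le\mathbb P(T_n\ge\varepsilon)\le\frac13\exp\Big(-\frac{n\,t^2\varepsilon^{2q}}{2^{2q+3}(t+1)^2B^{2q}N^{2q}}\Big),\tag{3.1}$$

*provided that*

$$\varepsilon\ge NB\big[2^q(t+1)(16\sqrt2\,J+10)\big]^{1/q}\,n^{-1/(2q)}.\tag{3.2}$$

We prove this in Section 5.1.

**Remark 3.2** Theorem 3.4 of [5] takes $N=N_{q,4B+\delta}$ with $\delta>0$ and gives the bound

$$\exp\Big(-\frac{n\,t^2\varepsilon^{2q}}{2^{4q+1}(t+1)^2B^{2q}N^{2q}}\Big)\quad\text{for}\quad\varepsilon>NB\big[2^{2q-1}\,128\sqrt2\,(t+1)(J+3/2)\big]^{1/q}n^{-1/(2q)}.$$

This follows from Theorem 3.1, because

$$N_{q,2B}\le N_{q,4B+\delta},\qquad 2q+3\le4q+1,\qquad 2^{q+2}\cdot2^q(16\sqrt2\,J+10)\le2^{2q-1}\,128\sqrt2\,(J+3/2).$$

By the last inequality, the threshold on the sample size falls by a factor of at least $4^{q+2}\ge64$. Measurability of $T_n$ is asserted in that theorem under the additional hypothesis that $G(\cdot,z)$ is lower semicontinuous, which Theorem 3.1 omits. Appendix A treats the case $J=\infty$.

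**Remark 3.3** If $\rho$ is coherent, then $\beta_\rho$ takes only the values $0$ and $\infty$. The integrand in (A 5) equals $AV@R_\alpha(\mathbb 1_A)$ when $\mathbb P(A)=u$. Hence (2.2) gives $N_{q,b}=\sup_{\mathbb P(A)>0}\rho(\mathbb 1_A)/\mathbb P(A)^{1/q}$ for every $b>0$, and the coherent version [5, Theorem 3.1] follows too.

## 4. Conclusion and Discussion

When $\rho$ is the expectation, Theorem 3.1 is the entropy tail bound for a bounded empirical process, so every proof must supply a bound of that kind. The proof below shows that a general $\rho$ costs only one deterministic inequality and one additional real parameter in the nets. We have not addressed the extension to unbounded goal functions in [5], nor the question of whether the rate $n^{-1/(2q)}$ is optimal.

## 5. Proofs

For random variables $X,Y$ with values in $[-B,B]$, define the normalized stop-loss distance

$$d_{\rm sl}(F_X,F_Y):=\frac1{2B}\sup_{|x|\le B}\big|\mathbb E[X\vee x]-\mathbb E[Y\vee x]\big|\ \le\ \frac{\mathbb E|X-Y|}{2B}\ \le\ 1,\tag{5.1}$$

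and set $D_n:=\sup_{\theta\in\Theta}d_{\rm sl}(\hat F_{n,\theta},F_\theta)$.

**Lemma 5.1** *Under (A 5), all such $X,Y$ satisfy $|\rho(X)-\rho(Y)|\le2B\,N_{q,2B}\,d_{\rm sl}(F_X,F_Y)^{1/q}$.*

**Proof** Let $u:=d_{\rm sl}(F_X,F_Y)$. The function

$$x\mapsto\mathbb E[(X-x)^+]-\mathbb E[(Y-x)^+]=\mathbb E[X\vee x]-\mathbb E[Y\vee x]$$

is constant on $(-\infty,-B]$ and on $[B,\infty)$, so it is bounded by $2Bu$ on all of $\mathbb R$. By (2.1), and since both Average Values at Risk lie in $[-B,B]$,

$$AV@R_\alpha(X)-AV@R_\alpha(Y)\le\frac{2Bu}{1-\alpha}\wedge2B=2B\,\frac{u\wedge(1-\alpha)}{1-\alpha}.\tag{5.2}$$

Consider the term indexed by $\mu$ in the supremum (2.2) for $\rho(X)$. If $\beta_\rho(\mu)>2B$, it is less than $-B\le\rho(Y)$. Otherwise it is at most $\rho(Y)+2BN_{q,2B}u^{1/q}$, by (5.2) and (A 5). Take the supremum over $\mu$, and then interchange $X$ and $Y$. $\square$

**Lemma 5.2** *Under (A 1)–(A 3), if $J<\infty$, then for all $n\in\mathbb N$ and $s\ge0$,*

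$$\mathbb P^*\big(\sqrt n\,D_n\ge16\sqrt2\,J+10+2s\big)\le\tfrac13e^{-s^2/2}.$$

Its proof is given in Section 5.2. Assumption (A 3) enters only through the following observation.

**(M)** *If $\psi:[-B,B]^k\to\mathbb R$ is continuous, then $\sup_{\theta\in\Theta}\psi(G(\theta,z_1),\dots,G(\theta,z_k))$ is a $P^k$-measurable function of $(z_1,\dots,z_k)$.*

Indeed, outside a null set it equals the supremum over $\bar\Theta$, which is Borel measurable. Since $\mathbb P$ is complete, substituting $(Z_1,\dots,Z_k)$ yields a random variable.

### 5.1. Proof of Theorem 3.1

By Lemma 5.1 and (5.1), $\mathcal R_\rho(\hat F_{n,\theta})$ is a continuous function of $(G(\theta,Z_j))_{j\le n}$. Applying (M) to its negative shows that $V_n$ is a random variable.

Now let $J<\infty$. Lemma 5.1 gives

$$T_k\le2BN\,D_k^{1/q}\qquad(k\in\mathbb N).\tag{5.3}$$

Lemma 5.2 with $s=2\sqrt{\log k}$ and the Borel–Cantelli lemma show that $D_k\to0$, and hence $T_k\to0$, almost surely. By the triangle inequality,

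$$T_n=\lim_{k\to\infty}\ \sup_{\theta\in\Theta}\big|\mathcal R_\rho(\hat F_{n,\theta})-\mathcal R_\rho(\hat F_{k,\theta})\big|\qquad\text{almost surely}.$$

Each supremum on the right is a random variable by (M), and therefore so is $T_n$.

Finally, put $v:=\sqrt n\,\big(\varepsilon/(2BN)\big)^q$ and $s:=tv/(2(t+1))$. Condition (3.2) says that $v-2s=v/(t+1)\ge16\sqrt2\,J+10$. By (5.3) and Lemma 5.2,

$$\mathbb P(|V_n|\ge\varepsilon)\le\mathbb P(T_n\ge\varepsilon)\le\mathbb P^*(\sqrt n\,D_n\ge v)\le\frac13\exp\Big(-\frac{t^2v^2}{8(t+1)^2}\Big),$$

which is (3.1). $\square$

### 5.2. Proof of Lemma 5.2

Let $\mathbb H:=\{G(\theta,\cdot)\vee x:\theta\in\Theta,\ |x|\le B\}$ and $y:=16\sqrt2\,J+8+2s$. For $z,z'\in(\mathbb R^d)^n$, $\sigma\in\{-1,1\}^n$ and $h:\mathbb R^d\to\mathbb R$, write

$$L_\sigma(h):=\frac1{2B\sqrt n}\sum_{j=1}^n\sigma_j\big(h(z_j)-h(z'_j)\big),\qquad S_\sigma(z,z'):=\sup_{h\in\mathbb H}|L_\sigma(h)|.$$

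For $k\ge3$, let $m_k:=\sup_{\mathbb Q}N(2^{-k}B,\mathbb F^\Theta,L^2(\mathbb Q))$. The integrand of $J$ is at least $\sqrt{\log(2m_k)}$ on $(2^{-k-1},2^{-k}]$, so

$$\sum_{k\ge3}2^{-k}\sqrt{\log(2m_k)}\le2J<\infty.\tag{5.4}$$

*Step 1: for fixed $z,z'$, the proportion of $\sigma$ with $S_\sigma(z,z')>y$ is at most $\frac14e^{-s^2/2}$.*

Let $\|\cdot\|$ be the $L^2$-norm for the empirical measure of the $2n$ points $z_j,z_j'$. Since $(a-b)^2\le2a^2+2b^2$, the coefficients of $\sigma_1,\dots,\sigma_n$ in $L_\sigma(h)$ form a vector of Euclidean norm at most $\|h\|/B$. In particular, the linear functional $L_\sigma$ is continuous for $\|\cdot\|$.

For $k\ge3$, choose a $2^{-k}B$-net of $\mathbb F^\Theta$ with at most $m_k$ elements $g$, and a $2^{-k}B$-net of $[-B,B]$ with $2^k$ elements $x$. Let $\mathbb H_k\subseteq\mathbb H$ consist of the resulting functions $g\vee x$, and put $\mathbb H_2:=\{0\}$. The maximum is 1-Lipschitz in each argument, and $|h|\le B$ on $\mathbb H$. Hence for every $k\ge2$ and $h\in\mathbb H$ there is $\pi_kh\in\mathbb H_k$ with

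$$\|h-\pi_kh\|\le2^{2-k}B.$$

Put $a_k:=\sqrt{2\log(2m_k)}+k+s$, and call $\sigma$ *good* if

$$|L_\sigma(h-\pi_{k-1}h)|\le2^{3-k}a_k\qquad\text{for all }k\ge3\text{ and }h\in\mathbb H_k.$$

By (2.3), the proportion of $\sigma$ that are not good is at most

$$\sum_{k\ge3}2^km_k\cdot2e^{-a_k^2/2}\le e^{-s^2/2}\sum_{k\ge3}2^ke^{-k^2/2}\le\tfrac14e^{-s^2/2},$$

where we used $a_k^2\ge2\log(2m_k)+k^2+s^2$ and $e^{-k^2/2}\le4^{-k}$ for $k\ge3$.

If $\sigma$ is good, induction on $K$ shows that every $h\in\mathbb H_K$ satisfies

$$|L_\sigma(h)|\le\sum_{k=3}^K2^{3-k}a_k\le16\sqrt2\,J+8+2s=y.$$

The second inequality uses (5.4) and $\sum_{k\ge3}k2^{-k}=1$. For arbitrary $h\in\mathbb H$ we have $L_\sigma(h)=\lim_KL_\sigma(\pi_Kh)$, so $S_\sigma(z,z')\le y$.

*Step 2: removing the signs and the second sample.*

Each $S_\sigma$ is $P^{2n}$-measurable by (M), since the supremum over $x$ is a Lipschitz function of the $2n$ values of $G(\theta,\cdot)$. Let $\mathbf 1:=(1,\dots,1)$. Exchanging $z_j$ and $z_j'$ whenever $\sigma_j=-1$ preserves $P^{2n}$ and turns $S_{\mathbf 1}$ into $S_\sigma$. Step 1 therefore gives

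$$P^{2n}(S_{\mathbf 1}>y)=2^{-n}\sum_\sigma P^{2n}(S_\sigma>y)\le\tfrac14e^{-s^2/2}.$$

By Fubini's theorem, $p(z):=P^n\{z':S_{\mathbf 1}(z,z')>y\}$ is defined almost everywhere, is measurable, and has integral at most $\frac14e^{-s^2/2}$.

For $h\in\mathbb H$, let

$$W_h(z):=\frac1{2B\sqrt n}\sum_{j=1}^n\big(h(z_j)-\mathbb E[h(Z)]\big).$$

Regarding $D_n$ as a function of the sample, we have $\sqrt n\,D_n(z)=\sup_{h\in\mathbb H}|W_h(z)|$. Also $L_{\mathbf 1}(h)=W_h(z)-W_h(z')$.

Suppose that $\sqrt n\,D_n(z)\ge y+2$, and choose $h$ with $|W_h(z)|>y+1$. Under $P^n$, the function $W_h$ has mean zero and variance at most $1/4$. By Chebyshev's inequality, $|W_h(z')|\le1$ with probability at least $3/4$, and for every such $z'$ we have $S_{\mathbf 1}(z,z')>y$. Thus $p(z)\ge3/4$ whenever $p(z)$ is defined. Markov's inequality now yields

$$\mathbb P^*(\sqrt n\,D_n\ge y+2)\le P^n(p\ge3/4)\le\tfrac13e^{-s^2/2}.\qquad\square$$

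## Appendix

### A. Measurability without the entropy condition

Lemma 7.1 of [5] states that $T_n$ is measurable for lower semicontinuous $G(\cdot,z)$, without mentioning $J$. When $J=\infty$, this depends on how the two approximation requirements in their (A 3) are read.

Suppose first that one sequence in $\bar\Theta$ approximates $G(\theta,\cdot)$ both at the sample points and in $L^1$, as in condition (A 3′) of [7]. By Lemma 5.1 and (5.1), the supremum defining $T_n$ may then almost surely be restricted to $\bar\Theta$. So $T_n$ is measurable, with no condition on entropy or semicontinuity.

If the two approximating sequences may differ, then $J<\infty$ cannot simply be dropped. Let $\rho$ be the expectation, and let $Z_j$ be the coordinates of $[0,1]^{\mathbb N}$ under the completed product Lebesgue measure. Take a set $A\subset(0,1]$ that is not Lebesgue measurable. Let $E_1,E_2,\dots$ enumerate the finite unions of intervals in $[0,1]$ with rational endpoints and total measure $1/2$. On the compact set $\Theta:=[0,1]\cup\{2\}\cup\{2+1/k:k\in\mathbb N\}$, define

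$$G(\theta,z):=-\mathbb 1_{A\cap\{\theta\}}(z)\quad(\theta\le1),\qquad G(2,z):=-1,\qquad G(2+1/k,z):=-\mathbb 1_{E_k}(z).$$

This function is Borel in $z$ and lower semicontinuous in $\theta$. Both approximation requirements hold with $\bar\Theta:=\Theta\setminus(0,1]$: for $\theta\le1$, the function $G(\theta,\cdot)$ equals $G(0,\cdot)$ almost everywhere, and on any finite subset of $[0,1]$ it equals some $-\mathbb 1_{E_k}$. Yet $T_1=\frac12\vee\mathbb 1_A(Z_1)$ is not measurable.
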